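\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rn}{\RR_{\ge 0}}
\newcommand{\Grp}{\mathbb{A}}
\newcommand{\qnn}{Q_{\mathrm{nn}}}
\DeclareMathOperator{\sgn}{sgn}

\title{Characterizing graph clustering quality functions by their axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Laarhoven and Marchiori proposed six axioms for graph clustering quality functions, and introduced adaptive scale modularity to show that the axioms are consistent. We ask which quality functions the axioms allow. We prove that every one of them ranks clusterings in the same way as an essentially unique sum of local cluster scores, and that these scores are homogeneous of positive degree. For quality functions that respect the aggregation of nodes, as modularity and adaptive scale modularity do, we obtain a complete classification. Up to equivalence of rankings, they are exactly the sums $\sum_c f(w_c,b_c)$, where $w_c$ and $b_c$ are the weights inside and leaving a cluster, and $f$ is continuous, non-decreasing in $w$, non-increasing in $b$ and homogeneous of degree $p\in(0,1)$, with $f(1,0)=1$. The only resolution-limit-free members of this class are the functions $\sum_c w_c^p$. Every member of the class is NP-hard to maximize. In contrast, without the aggregation property there is a resolution-limit-free quality function that satisfies the six axioms and can be maximized in linear time.
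\end{abstract}

%==============================================================================
\section{Introduction}
%==============================================================================

The impossibility theorem of \citet{Kleinberg} made the consistency of axioms a central question in the theory of clustering. \citet{AckermanBenDavid} found that similar axioms become consistent when they are imposed on a function that scores clusterings. For weighted graphs, \citet{LM} proposed six axioms for such quality functions: permutation invariance, scale invariance, richness, monotonicity, locality and continuity. Modularity \citep{NewmanGirvan} violates two of them. Their main result is that a family of variants of modularity, called adaptive scale modularity, satisfies all six.

A consistency theorem leaves open what the axioms imply. It does not tell us which features of the example are forced, or what the alternatives are. In this paper we strengthen the consistency theorem to a characterization.

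The main difficulty is that locality and scale invariance only constrain the order of clusterings within a graph. No formula for the quality is assumed. We recover a formula by placing graphs side by side, so that a gain in one graph can be weighed against a loss in another. To go from this formula to a complete classification we use one more property of modularity and its variants: the order of two clusterings is unaffected when nodes that both keep together are contracted. We call this aggregation invariance.

Sections~\ref{sec:definitions} and~\ref{sec:axioms} set up the notation and the axioms. In Section~\ref{sec:additive} we show that every quality function satisfying the six axioms is equivalent to a sum of homogeneous cluster scores (Theorem~\ref{thm:additive}).

Section~\ref{sec:classification} contains the main result, a list without repetitions of the aggregation invariant quality functions that satisfy the six axioms, up to equivalence (Theorem~\ref{thm:main}). We then show that a one-parameter family on this list is resolution-limit-free, and that nothing else on it is (Theorem~\ref{thm:rlf}).

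Section~\ref{sec:optimization} takes up optimization, which \citet{LM} left aside. Together with aggregation invariance the axioms imply NP-hardness (Theorem~\ref{thm:hard}), while by themselves they are compatible with a linear time algorithm (Theorem~\ref{thm:easy}).

\subsection{Related Work}

Further examples for the six axioms have been found since they were proposed. \citet{Creusefond} introduced a quality function called compactness and checked the axioms for it. \citet{Browet} proved that closely related axioms are inconsistent on graphs without self loops if every partition has to be attainable. They also gave examples that satisfy the axioms once self loops are allowed, such as the sum over clusters of within cluster weight divided by cluster size. This example is scale invariant and resolution-limit-free, so the compatibility of these two properties is already known. It is not aggregation invariant. These papers verify the axioms for particular functions or prove incompatibility, whereas we derive the form of the function from the axioms.

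Resolution-limit-free quality functions were defined by \citet{Traag}, in response to \citet{FortunatoBarthelemy}, and analyzed by them within a class of Potts models. \citet{WillsonWarnow} showed that the resulting constant Potts model satisfies a list of axioms for unweighted graphs.

In the clustering literature additivity usually appears as a hypothesis. \citet{Puzicha} work within a class of additive objectives. \citet{LMnmf} show that a certain additive form implies a strong version of locality, and note that the converse fails, for instance because of monotone transformations and higher order terms. Theorem~\ref{thm:additive} gives a converse for rich, continuous and permutation invariant functions, once both of these are allowed for.

Our methods have classical sources. Deriving an additive representation from an independence condition is a theme of utility and measurement theory \citep{Debreu,Krantz}. The use of disjoint unions parallels the merging of electorates in characterizations of scoring rules \citep{Young,Pivato}. Appendix~\ref{app:profile} uses the cocycle equation, whose solution is well known \citep[see][]{Jessen}. NP-hardness is known for individual quality functions, including normalized cut \citep{ShiMalik} and modularity \citep{Brandes}. Our reduction passes through a weighted orientation problem, of a kind whose hardness was studied by \citet{Asahiro}.

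%==============================================================================
\section{Definitions and Notation}\label{sec:definitions}
%==============================================================================

We work in the setting of \citet{LM}. A \emph{graph} $G=(V,E)$ has a finite node set $V$ and symmetric weights $E:V\times V\to\Rn$. Self loops and isolated nodes are allowed, and weights that are not mentioned in a construction are zero. We write $\alpha G$ for $G$ with all weights multiplied by $\alpha$, and $G\sqcup H$ for the disjoint union of two graphs.

A \emph{clustering} is a partition of $V$ into non-empty clusters. It is \emph{non-trivial} if it is neither $\{V\}$ nor the partition into singletons. A set $c\subseteq V$ has within weight, boundary weight and volume
\[
 w_c=\sum_{i,j\in c}E(i,j),\qquad b_c=\sum_{i\in c,\ j\notin c}E(i,j),\qquad v_c=w_c+b_c .
\]
So $w_c$ counts a self loop once and any other edge twice.

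A \emph{quality function} $Q$ assigns a real number $Q(G,C)$ to each graph $G$ and clustering $C$ of $G$. A clustering is \emph{optimal} if it maximizes $Q(G,\cdot)$. Two quality functions $Q$ and $Q'$ are \emph{equivalent} if for all $G$, $C$ and $D$,
\[
 Q(G,C)\ge Q(G,D)\iff Q'(G,C)\ge Q'(G,D).
\]
The axioms below are preserved when $Q$ is composed with a continuous strictly increasing function, so they cannot determine the values of $Q$. We therefore classify quality functions up to equivalence.

Two graphs $(V_1,E_1)$ and $(V_2,E_2)$ \emph{agree around} a set $U\subseteq V_1\cap V_2$ if $E_1(i,j)=E_2(i,j)$ for all $i\in U$ and $j\in V_1\cup V_2$, where the weight to an absent node is read as zero. This is what \citet{LM} call agreement on $U$ and its neighborhood.

%==============================================================================
\section{Axioms and Other Properties}\label{sec:axioms}
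%==============================================================================

\begin{definition}[The six axioms; \citealp{LM}]
A quality function $Q$ is
\begin{enumerate}
\item \emph{permutation invariant} if renaming the nodes leaves its value unchanged;
\item \emph{scale invariant} if $(G,C)\mapsto Q(\alpha G,C)$ is equivalent to $Q$ for each $\alpha>0$;
\item \emph{rich} if each non-trivial partition of a finite set is the unique optimal clustering of some graph on that set;
\item \emph{monotonic} if $Q(G,C)$ does not decrease when weights within clusters of $C$ are raised and weights between clusters of $C$ are lowered;
\item \emph{local} if, whenever $G_1=(V_1,E_1)$ and $G_2=(V_2,E_2)$ agree around $U$,
\[
 Q(G_1,C\cup C_1)\ge Q(G_1,D\cup C_1)\iff Q(G_2,C\cup C_2)\ge Q(G_2,D\cup C_2)
\]
for all partitions $C,D$ of $U$, $C_1$ of $V_1\setminus U$ and $C_2$ of $V_2\setminus U$;
\item \emph{continuous} if $Q(G,C)$ is continuous in the weights, for fixed $V$ and $C$.
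\end{enumerate}
\end{definition}

All functions that we construct attain the two trivial partitions as well, so our results also hold if richness is required for every partition.

We also consider the following property, which is not one of the axioms.

\begin{definition}[Resolution-limit-free; \citealp{Traag}]
A quality function is \emph{resolution-limit-free} if any set of clusters taken from an optimal clustering is an optimal clustering of the subgraph induced by their union.
\end{definition}

A sum over clusters in which the term of $c$ depends only on the subgraph induced by $c$ is resolution-limit-free, since a better clustering of the subgraph could be substituted back into the whole graph.

\subsection{Aggregation Invariance}

Multilevel algorithms such as that of \citet{Blondel} contract groups of nodes and then continue on the smaller graph. Given a partition $P$ of the nodes of $G$, let $G/P$ be the graph with node set $P$ in which $a,a'\in P$ are joined with weight $\sum_{i\in a,\,j\in a'}E(i,j)$. In particular $a$ has a self loop of weight $w_a$. If $P$ refines a clustering $C$, then $C$ induces a clustering $C/P$ of $G/P$. The following property says that the same quality function can be used after the contraction.

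\begin{definition}[Aggregation invariance]
A quality function $Q$ is \emph{aggregation invariant} if, whenever $P$ refines both $C$ and $D$,
\[
 Q(G,C)\ge Q(G,D)\iff Q(G/P,C/P)\ge Q(G/P,D/P).
\]
\end{definition}

Contraction preserves $w_c$ and $b_c$ for each cluster. Hence modularity and normalized cut are aggregation invariant wherever they are defined, and so is adaptive scale modularity,
\[
 Q_{M,\gamma}(G,C)=\sum_{c\in C}\biggl(\frac{w_c}{M+\gamma v_c}-\Bigl(\frac{v_c}{M+\gamma v_c}\Bigr)^2\biggr).
\]

%==============================================================================
\section{On the Form of Local Quality Functions}\label{sec:additive}
%==============================================================================

The usual way to obtain a local quality function is to add up one term for each cluster.

\begin{definition}[Cluster score]
A \emph{cluster score} is a real function $q(G,c)$ of a graph and a non-empty set of its nodes that is unchanged by renaming nodes, is continuous in the weights, and has the same value on graphs that agree around $c$. It is \emph{normalized} if it is zero whenever $|c|=1$.
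\end{definition}

For every cluster score, $\sum_{c\in C}q(G,c)$ is permutation invariant, local and continuous. Subtracting $\sum_{i\in c}q(G,\{i\})$ normalizes a score and gives an equivalent sum. Our first theorem says that among rich quality functions there are no other examples.

\begin{theorem}\label{thm:additive}
Let $Q$ be permutation invariant, rich, local and continuous. Then $Q$ is equivalent to $\sum_{c\in C}q(G,c)$ for a normalized cluster score $q$, which is unique up to a positive factor. Moreover, $Q$ is scale invariant if and only if there is a $p>0$ such that $q(\alpha G,c)=\alpha^p q(G,c)$ for all $G$, $c$ and $\alpha>0$.
\end{theorem}

Appendix~\ref{app:additive} contains the proof. Given $Q$ and $q$ as in the theorem, we write
\[
 \Delta(G,C,D)=\sum_{c\in C}q(G,c)-\sum_{d\in D}q(G,d).
\]
This difference has the same sign as $Q(G,C)-Q(G,D)$, and it is additive over disjoint unions.

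That $p$ is positive matters for adaptive scale modularity. For $M>0$ this function is scale invariant only as a family, in the sense that $M$ has to be scaled along with the weights. The example of a single quality function in \citet{LM} is
\[
 Q_{0,\gamma}(G,C)=\frac1\gamma\sum_{c\in C}\Bigl(\frac{w_c}{v_c}-\frac1\gamma\Bigr),
\]
which has degree zero and is undefined when a cluster has volume zero. No convention for such clusters, even combined with a transformation of the values, makes it satisfy the axioms on all graphs.

\begin{corollary}\label{cor:zero}
Let $\gamma>0$. No quality function that satisfies the six axioms orders clusterings as $Q_{0,\gamma}$ does on all graphs whose nodes have positive volume.
\end{corollary}
\begin{proof}
Suppose that $Q$ does. Let $G$ have two nodes, with self loops of weight $r$ and an edge of weight $1-r$. On its two clusterings $C$ and $D$, the function $\gamma Q_{0,\gamma}$ takes the values $1-1/\gamma$ and $2r-2/\gamma$. Choose $r\in(0,1)$ so that these differ. Then $\Delta(G,C,D)\ne0$. On $G\sqcup 2G$, the function $Q_{0,\gamma}$ gives equal values to $C\sqcup D$ and $D\sqcup C$. But
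\[
 \Delta(G\sqcup 2G,\,C\sqcup D,\,D\sqcup C)=(1-2^p)\,\Delta(G,C,D)\neq0 .\qedhere
\]
\end{proof}

%==============================================================================
\section{Aggregation Invariant Quality Functions}\label{sec:classification}
%==============================================================================

A cluster score may depend on every edge that touches the cluster. Aggregation invariance reduces this information to two numbers.

\begin{definition}[Profile]
A \emph{profile} is a continuous function $f:\Rn^2\to\RR$ that is non-decreasing in its first argument and non-increasing in its second. It is \emph{admissible} if $f(1,0)=1$ and there is a $p\in(0,1)$ with $f(\alpha w,\alpha b)=\alpha^pf(w,b)$ for all $w,b\ge0$ and $\alpha>0$.
\end{definition}

For any function $f$ on $\Rn^2$ we put
\[
 Q_f(G,C)=\sum_{c\in C}f(w_c,b_c).
\]
If $f$ is a profile, then $Q_f$ is clearly aggregation invariant, permutation invariant, monotonic, local and continuous. Adaptive scale modularity with $M>0$ and $\gamma\ge2$ is of this form \citep[Appendix~C]{LM}. The next theorem shows that the form is forced, even without scale invariance.

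\begin{theorem}\label{thm:profile}
Every quality function that is aggregation invariant, permutation invariant, rich, monotonic, local and continuous is equivalent to $Q_f$ for some profile $f$.
\end{theorem}

With scale invariance we can also decide which profiles are rich. This gives our main result.

\begin{theorem}\label{thm:main}
For every admissible profile $f$, the quality function $Q_f$ is aggregation invariant and satisfies the six axioms. Conversely, every aggregation invariant quality function that satisfies the six axioms is equivalent to $Q_f$ for exactly one admissible profile $f$.
\end{theorem}

These two theorems are proved in Appendices~\ref{app:profile} and~\ref{app:main}.

\subsection{Relation to Other Quality Functions}

Theorem~\ref{thm:main} suggests a replacement for $Q_{0,\gamma}$. For $0<p<1$ and $1<\gamma\le\infty$, consider
\begin{equation}\label{eq:repair}
 \sum_{c\in C}v_c^{\,p}\Bigl(\frac{w_c}{v_c}-\frac1\gamma\Bigr),
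\end{equation}
where a cluster of volume zero contributes zero. The summand is continuous and homogeneous of degree $p$. For $v=w+b>0$, its partial derivatives with respect to $w$ and $b$ are
\[
 v^{p-1}\Bigl(1-(1-p)\frac wv-\frac p\gamma\Bigr)\ge0
 \qquad\text{and}\qquad
 -v^{p-1}\Bigl((1-p)\frac wv+\frac p\gamma\Bigr)\le0 .
\]
So it is a positive multiple of an admissible profile, and each function~\eqref{eq:repair} satisfies the six axioms on all graphs. As $p\to0$ we recover $\gamma Q_{0,\gamma}$ where that is defined. As $p\to1$ we recover $\sum_c w_c$, the unnormalized cut objective, up to a term that does not depend on the clustering. Thus~\eqref{eq:repair} connects the same two limits as adaptive scale modularity, through functions that are individually scale invariant.

Two known scores appear in the classification. For $\gamma=\infty$, the summand of~\eqref{eq:repair} is the community fitness of \citet{LFK} with exponent $1-p$. The profile $\sqrt w$ gives the criterion $\mathcal I_2$ that \citet{ZhaoKarypis} studied for document clustering with a fixed number of clusters.

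\subsection{Resolution-Limit-Free Quality Functions}

There is still a whole function to choose in Theorem~\ref{thm:main}. Being resolution-limit-free is a condition on optimal clusterings only, yet it reduces this choice to a single number.

\begin{theorem}\label{thm:rlf}
An aggregation invariant quality function that satisfies the six axioms is resolution-limit-free if and only if it is equivalent to $\sum_{c\in C}w_c^{\,p}$ for some $p\in(0,1)$.
\end{theorem}

The proof is given in Appendix~\ref{app:rlf}.

As an illustration take $p=1/2$, and a graph with unit weights and no self loops that consists of disjoint cliques of size $s\ge3$ together with any matching of edges between different cliques. This includes rings of cliques of any length. The cliques form the unique optimal clustering. To see this, note that a matching edge lies in no triangle. Hence a cluster $c$ with $n$ nodes has $w_c\le n(n-1)$ if $n\le s$, has $w_c\le(s+2)(s-1)$ if $n=s+1$, and has $w_c\le sn$ if $n\ge s+2$. In each case $\sqrt{w_c}\le n\sqrt{(s-1)/s}$, with equality exactly when $c$ is one of the cliques.

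%==============================================================================
\section{Finding an Optimal Clustering}\label{sec:optimization}
%==============================================================================

The classification makes it possible to prove statements about algorithms directly from the axioms. For example, no choice of admissible profile makes exact optimization easy.

\begin{theorem}\label{thm:hard}
Let $Q$ be aggregation invariant and satisfy the six axioms. Then finding an optimal clustering is NP-hard, even if each node has at most six neighbors other than itself and all weights are integers bounded by a constant that depends only on $Q$. The same holds for $Q_{M,\gamma}$ with $M>0$ and $\gamma\ge2$.
\end{theorem}

The proof, in Appendix~\ref{app:hard}, does not require $Q$ to be computable or differentiable.

Aggregation invariance cannot be dropped from this theorem unless $\mathrm P=\mathrm{NP}$. Call a map $\sigma:c\to c$ \emph{connected} if the edges $\{i,\sigma(i)\}$ form a connected graph on $c$. For instance, constant maps are connected. Define
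\[
 \qnn(G,C)=\sum_{c\in C}\ \max_{\sigma:c\to c\text{ connected}}\ \sum_{i\in c}E(i,\sigma(i)).
\]
A connected map consists of a spanning tree directed towards a root, together with an arbitrary value at the root. So $\qnn$ can be evaluated in polynomial time with the optimum arborescence algorithm of \citet{Edmonds}. As the next proof shows, it is maximized by the components of a nearest neighbor graph. That clustering rule is well known \citep[see for example][]{Sarfraz}; our point is that it optimizes a function satisfying the axioms.

\begin{theorem}\label{thm:easy}
The quality function $\qnn$ satisfies the six axioms and is resolution-limit-free. An optimal clustering can be found in time linear in the number of nodes and edges.
\end{theorem}
\begin{proof}
The term of a cluster is a maximum of finitely many linear forms in the weights inside that cluster, with non-negative coefficients. It does not depend on the names of the nodes. This gives every axiom except richness, and shows that $\qnn$ is resolution-limit-free.

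For every clustering, $\qnn(G,C)\le\sum_{i\in V}\max_{j\in V}E(i,j)$. Equality holds exactly when $C$ is the set of components of a map $\sigma:V\to V$ with $E(i,\sigma(i))=\max_jE(i,j)$ for all $i$. Such a map and its components can be found in linear time.

For richness, choose a center in each cluster of a given partition. Give it a self loop of weight $2$, and join it to the other nodes of its cluster with weight $1$. The only map $\sigma$ as above sends each node to its center, so the given partition is the unique optimum.
\end{proof}

To see directly that $\qnn$ is not aggregation invariant, take three nodes with all weights equal to $1$, including the self loops. All clusterings have quality $3$. After two of the nodes are contracted, the two remaining clusterings have qualities $5$ and $6$.

%==============================================================================
\section{Conclusion and Open Questions}
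%==============================================================================

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
 & Six axioms & Aggregation & Resolution- & Optimization\\
 & & invariant & limit-free & \\
\hline
Modularity & $-$ & $\checkmark$ & $-$ & NP-hard\\
$Q_{M,\gamma}$ with $M>0$, $\gamma\ge2$ & as a family & $\checkmark$ & $-$ & NP-hard\\
$\sum_c w_c^p$ with $0<p<1$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & NP-hard\\
$Q_f$ for any other admissible $f$ & $\checkmark$ & $\checkmark$ & $-$ & NP-hard\\
$\qnn$ & $\checkmark$ & $-$ & $\checkmark$ & linear time
\end{tabular}
\caption{Summary of the results. Up to equivalence, rows three and four contain every aggregation invariant quality function that satisfies the six axioms.}
\label{tbl:summary}
\end{table}

The six axioms force a quality function to rank clusterings by a sum of homogeneous local scores. In the aggregation invariant class, where adaptive scale modularity was found, we have determined all solutions of the axioms, which of them are resolution-limit-free, and that all of them are NP-hard to optimize. Table~\ref{tbl:summary} collects these results.

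Outside that class Theorem~\ref{thm:additive} gives a necessary form, but not a complete list. We have not determined which cluster scores correspond to rich and monotonic quality functions. Likewise, we do not have a criterion for richness of the non-homogeneous profiles in Theorem~\ref{thm:profile}. It is also open how well the maximum of $Q_f$ can be approximated, and how $p$ should be chosen for real networks.

\appendix

%==============================================================================
\section{Proof of Theorem~\ref{thm:additive} (Local Quality Functions are Additive)}\label{app:additive}
%==============================================================================

We use H\"older's theorem \citep[see][Chapter~IV]{Fuchs}. A totally ordered abelian group is \emph{Archimedean} if for all elements $a$ and $\delta>0$ there is a positive integer $n$ with $-n\delta\le a\le n\delta$. The theorem states that such a group has a strictly increasing homomorphism into $(\RR,+)$, and that any two such homomorphisms differ by a positive factor.

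Throughout this appendix $Q$ is permutation invariant, rich, local and continuous.

\begin{definition}[Comparison]
A \emph{comparison} is a triple $x=(G,C,D)$ of a graph and two of its clusterings, taken up to renaming of the nodes. Its sign $\sgn x$ is the sign of $Q(G,C)-Q(G,D)$, and it is a \emph{tie} if this sign is zero. Its reverse is $\bar x=(G,D,C)$. The sum of two comparisons is their disjoint union,
\[
 (G,C,D)+(G',C',D')=(G\sqcup G',\,C\sqcup C',\,D\sqcup D').
\]
\end{definition}

The sign is well defined by permutation invariance, and addition is associative and commutative. Write $x\succeq y$ if $\sgn(x+\bar y)\ge0$.

\begin{lemma}\label{lem:group}
The relation $\succeq$ is a total preorder. Its equivalence classes $[x]$ form a totally ordered abelian group $\Grp$, in which $-[x]=[\bar x]$ and the sign of $[x]$ is $\sgn x$.
\end{lemma}
\begin{proof}
Let $x=(G,C,D)$ and $y=(G',C',D')$. On $G\sqcup G'$, pass from $D\sqcup D'$ to $C\sqcup D'$ and then to $C\sqcup C'$. By locality, the two changes in quality have signs $\sgn x$ and $\sgn y$. Hence a sum of comparisons of non-negative sign has non-negative sign, and adding a tie does not change the sign. Furthermore $x+\bar x$ is a tie, because exchanging the two copies of $G$ exchanges the two clusterings.

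The relation is total, since $y+\bar x$ is the reverse of $x+\bar y$. It is transitive, since
\[
 (x+\bar y)+(y+\bar z)=(x+\bar z)+(y+\bar y)
\]
and the last summand is a tie. Similarly, $x+z\succeq y+z$ if and only if $x\succeq y$, because $z+\bar z$ is a tie. So addition is well defined on classes and respects their order. The ties form a single class, which is neutral, and $[\bar x]$ is inverse to $[x]$. Finally, for a tie $t$ we have $\sgn(x+\bar t)=\sgn x$, so $[x]$ has sign $\sgn x$.
\end{proof}

\begin{lemma}\label{lem:identities}
For all clusterings $B,C,D$ of a graph $G$,
\begin{equation}\label{eq:chain}
 [G,B,C]+[G,C,D]=[G,B,D].
\end{equation}
If $G_1$ and $G_2$ agree around $U$, and $C,D,C_1,C_2$ are as in the locality axiom, then
\begin{equation}\label{eq:local}
 [G_1,C\cup C_1,D\cup C_1]=[G_2,C\cup C_2,D\cup C_2].
\end{equation}
\end{lemma}
\begin{proof}
The comparison $(G,B,C)+(G,C,D)+(G,D,B)$ is a tie, since a cyclic shift of the three copies of $G$ carries one of its clusterings to the other. This gives~\eqref{eq:chain}.

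Let $x_1$ and $x_2$ be the comparisons in~\eqref{eq:local}, and realize $\bar x_1$ on a copy $G'$ of $G_1$ with a new node set $V'$. The graphs $G_1\sqcup G'$ and $G_2\sqcup G'$ agree around $U\cup V'$. By locality $x_2+\bar x_1$ has the same sign as $x_1+\bar x_1$, which is a tie.
\end{proof}

\begin{lemma}\label{lem:near}
Let $(G,C,D)$ be a comparison, and let $\delta\in\Grp$ be positive. For all graphs $G'$ on the same nodes with weights sufficiently close to those of $G$,
\[
 -\delta<[G',C,D]-[G,C,D]<\delta .
\]
\end{lemma}
\begin{proof}
Write $\delta=[y]$. The two inequalities say that
\[
 y+(G',C,D)+(G,D,C)\qquad\text{and}\qquad y+(G,C,D)+(G',D,C)
\]
have positive sign. This is true for $G'=G$. Each condition is a strict inequality between the qualities of two fixed clusterings of a fixed node set, so by continuity it remains true near $G$.
\end{proof}

\begin{lemma}\label{lem:arch}
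The group $\Grp$ is Archimedean.
\end{lemma}
\begin{proof}
Fix $\delta>0$, and let $\Grp_\delta$ be the subgroup of elements that lie between $-n\delta$ and $n\delta$ for some $n$. We show that it contains a given class $[G,C,D]$. We may assume that $C\neq D$. We may also assume that both clusterings are non-trivial, by adding a tie on three nodes whose clusterings are both $\{\{1,2\},\{3\}\}$.

Consider the map that sends a graph $G'$ on the nodes of $G$ to the coset $[G',C,D]+\Grp_\delta$. It is locally constant by Lemma~\ref{lem:near}. Its domain is convex, so it is constant. By richness, $Q(G',C)-Q(G',D)$ takes both positive and negative values, and so by continuity it vanishes for some $G'$. For this graph $[G',C,D]=0$. Hence the constant coset is $\Grp_\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
By Lemma~\ref{lem:arch} there is a strictly increasing homomorphism $\phi:\Grp\to\RR$. Let $S$ be the clustering into singletons, and let $S_c$ consist of $c$ and the singletons outside $c$. Define
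\[
 q(G,c)=\phi([G,S_c,S]).
\]
This is unchanged by renaming nodes, and it is zero if $|c|=1$. By~\eqref{eq:local} it has the same value on graphs that agree around $c$. If $\phi(\Grp)$ has arbitrarily small positive elements, then Lemma~\ref{lem:near} shows that $q$ is continuous. Otherwise $\phi(\Grp)$, which is non-zero by richness, has a least positive element, and the same lemma shows that $q$ is locally constant. So $q$ is a normalized cluster score.

Starting from $S$, form the clusters of $C$ one at a time. By~\eqref{eq:local} with $G_1=G_2=G$ and $U=c$, the step that forms $c$ has class $[G,S_c,S]$. So~\eqref{eq:chain} gives $\phi([G,C,S])=\sum_{c\in C}q(G,c)$, and then
\[
 \phi([G,C,D])=\sum_{c\in C}q(G,c)-\sum_{d\in D}q(G,d).
\]
The left side has the sign of $Q(G,C)-Q(G,D)$, which proves the equivalence.

Suppose that $q'$ is another normalized cluster score whose sum is equivalent to $Q$. The map $(G,C,D)\mapsto\sum_{c\in C}q'(G,c)-\sum_{d\in D}q'(G,d)$ is additive on comparisons, is negated by reversal, and has the sign of its argument. It therefore induces a strictly increasing homomorphism $\Grp\to\RR$, which equals $\kappa\phi$ for some $\kappa>0$. Evaluating it at $[G,S_c,S]$ gives $q'=\kappa q$.

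Now let $Q$ be scale invariant. For each $\alpha>0$, the function $q(\alpha G,c)$ is a normalized cluster score whose sum is equivalent to $Q$. Hence $q(\alpha G,c)=\kappa(\alpha)q(G,c)$ with $\kappa(\alpha)>0$. Since $q$ is continuous and not identically zero, $\kappa$ is continuous and multiplicative. So $\kappa(\alpha)=\alpha^p$ for some real $p$. As $\alpha\to0$, the value $\alpha^pq(G,c)$ converges to the score of $c$ in the graph with all weights zero. This rules out $p<0$. If $p=0$ it shows that $q$ does not depend on the weights, which contradicts richness. So $p>0$. Conversely, homogeneity of $q$ clearly implies scale invariance.
\end{proof}

%==============================================================================
\section{Proof of Theorem~\ref{thm:profile} (Reduction to a Profile)}\label{app:profile}
%==============================================================================

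Let $Q$ satisfy the hypotheses of Theorem~\ref{thm:profile}, and let $q$ and $\Delta$ be as in Section~\ref{sec:additive}. If $P$ refines $C$ and $D$, then
\begin{equation}\label{eq:aggregate}
 \Delta(G/P,C/P,D/P)=\Delta(G,C,D).
\end{equation}
Indeed, $(G,C,D)+(G,D,C)$ is a tie, and by aggregation invariance it remains a tie when $P$ is contracted in the first copy only.

Let $T(x,s,t)$ be the graph on $\{1,2,3\}$ without self loops in which $E(1,2)=x$, $E(1,3)=s$ and $E(2,3)=t$. Put
\[
 \mu(x,s,t)=q\bigl(T(x,s,t),\{1,2\}\bigr).
\]
Let $a$ and $a'$ be disjoint non-empty sets of nodes in a graph $G$, with $w_a=w_{a'}=0$. Suppose that they are joined to each other with total weight $x$, and to the set $r$ of remaining nodes with total weights $s$ and $t$. Then
\begin{equation}\label{eq:merge}
 q(G,a\cup a')-q(G,a)-q(G,a')=\mu(x,s,t).
\end{equation}
To see this, add an isolated node if $r$ is empty, which changes none of the scores. The left side is $\Delta(G,\{a\cup a',r\},\{a,a',r\})$. Now apply~\eqref{eq:aggregate} with $P=\{a,a',r\}$. The contracted graph is $T(x,s,t)$ with a self loop at node $3$, and this loop does not affect the score of $\{1,2\}$.

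\begin{lemma}\label{lem:cocycle}
There is a continuous $g:\Rn\to\RR$ such that $q(G,a)=g(v_a)-\sum_{i\in a}g(v_{\{i\}})$ whenever $w_a=0$.
\end{lemma}
\begin{proof}
Let $F(s,t)=\mu(0,s,t)$. Take a star whose three edges have weights $s,t,u$, and compute the score of its set of leaves with~\eqref{eq:merge} in two ways. This gives the cocycle equation
\begin{equation}\label{eq:cocycle}
 F(s,t)+F(s+t,u)=F(t,u)+F(s,t+u).
\end{equation}
Put $I(s)=\int_0^1F(s,u)\,du$ and $J(s)=\int_0^sF(u,1)\,du$. Integrating~\eqref{eq:cocycle} over $u\in[0,1]$, and then using~\eqref{eq:cocycle} for the triple $(s,u,1)$, we get
\begin{align*}
 F(s,t)+I(s+t)-I(s)-I(t)
 &=\int_0^t\bigl(F(s,u+1)-F(s,u)\bigr)\,du\\
 &=\int_0^t\bigl(F(s+u,1)-F(u,1)\bigr)\,du\\
 &=J(s+t)-J(s)-J(t).
\end{align*}
So the continuous function $g=J-I$ satisfies $F(s,t)=g(s+t)-g(s)-g(t)$. The lemma follows from~\eqref{eq:merge} by induction on $|a|$.
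\end{proof}

To handle a general cluster, we split it into two halves that have no internal weight.

\begin{lemma}\label{lem:f}
There is a continuous $f:\Rn^2\to\RR$ such that for all $G$, $C$ and $D$,
\begin{equation}\label{eq:f}
 \Delta(G,C,D)=Q_f(G,C)-Q_f(G,D).
\end{equation}
\end{lemma}
\begin{proof}
Define $f(w,b)=\mu(w/2,b/2,b/2)+2g((w+b)/2)$. Given $G$, let $\tilde G$ be the bipartite graph on $V\times\{0,1\}$ in which $(i,0)$ and $(j,1)$ are joined with weight $E(i,j)/2$, for all $i,j\in V$. Contracting the pairs $\{i\}\times\{0,1\}$ gives back $G$, including its self loops.

For a cluster $c$ of $G$, the sets $c\times\{0\}$ and $c\times\{1\}$ have within weight zero. They are joined to each other with weight $w_c/2$, and each is joined to the remaining nodes with weight $b_c/2$. By~\eqref{eq:merge} and Lemma~\ref{lem:cocycle},
\[
 q(\tilde G,c\times\{0,1\})=f(w_c,b_c)-2\sum_{i\in c}g(v_{\{i\}}/2).
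\]
The sum of the last term over the clusters is the same for every clustering of $G$. So~\eqref{eq:f} follows from~\eqref{eq:aggregate} applied to $\tilde G$.
\end{proof}

Call the quotients
\[
 \frac{f(w+t,b)-f(w,b)}{t}\qquad\text{and}\qquad\frac{f(w,b+t)-f(w,b)}{t}
\]
with $w,b\ge0$ the \emph{$w$-slopes} and \emph{$b$-slopes} of $f$ of length $t>0$. Monotonicity is not preserved under equivalence, so we cannot apply it to $Q_f$ directly. The next lemma extracts what we need from the monotonicity of $Q$.

\begin{lemma}\label{lem:slopes}
Every $w$-slope of $f$ is at least as large as every $b$-slope of $f$.
\end{lemma}
\begin{proof}
Fix $w,b,w',b'\ge0$ and $t>0$. Let $G$ have nodes $i,j,x,y_1,y_2,z$, of which $i$ and $j$ are isolated. Node $x$ has a self loop of weight $w$ and an edge of weight $b$ to $z$. Each of $y_1,y_2$ has a self loop of weight $w'$ and an edge of weight $b'$ to $z$. Let $G'$ be $G$ with an added edge of weight $t$ between $i$ and $j$. Take
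\[
 C=\{\{i,j,x\},\{y_1\},\{y_2\},\{z\}\},\qquad D=\{\{x\},\{i,y_1\},\{j,y_2\},\{z\}\}.
\]
The added edge lies within a cluster of $C$ and between clusters of $D$. By monotonicity and permutation invariance,
\[
 Q(G'\sqcup G,\,C\sqcup D)\ \ge\ Q(G\sqcup G',\,C\sqcup D)\ =\ Q(G'\sqcup G,\,D\sqcup C).
\]
The outer terms concern the same graph, so the inequality between them carries over to $Q_f$. It reads $Q_f(G',C)-Q_f(G,C)\ge Q_f(G',D)-Q_f(G,D)$, that is,
\[
 f(w+2t,b)-f(w,b)\ \ge\ 2\bigl(f(w',b'+t)-f(w',b')\bigr).
\]
So every $w$-slope of length $2t$ is at least every $b$-slope of length $t$. A slope of length $nt$ is an average of $n$ slopes of length $t$. Hence the claim holds for any two lengths with a rational ratio, and by continuity for all lengths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Let $\rho$ be the infimum of the $w$-slopes of $f$. By Lemma~\ref{lem:slopes} it is finite and at least as large as every $b$-slope. So $f(w,b)-\rho(w+b)$ is a profile. Replacing $f$ by this profile lowers $Q_f(G,C)$ by $\rho v_V$ for every $C$, so~\eqref{eq:f} still holds, and $Q$ is equivalent to $Q_f$.
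\end{proof}

Note for later use that the $w$-slopes of this profile have infimum zero.

%==============================================================================
\section{Proof of Theorem~\ref{thm:main} (The Classification)}\label{app:main}
%==============================================================================

\begin{lemma}\label{lem:rich}
If $f$ is admissible, then every partition $C$ of a finite set is the unique $Q_f$-optimal clustering of some graph.
\end{lemma}
\begin{proof}
Choose a center in each cluster of $C$. Give it a self loop of weight $1$, and join it to the other nodes of its cluster with weight $1$. Let $D$ be any clustering of this graph $G$, and let $d(c)$ be the cluster of $D$ that contains the center of $c$. Every edge touches a center, so $w_d=\sum_{c:\,d(c)=d}w_{c\cap d}$ for $d\in D$. Since $f(w,b)\le f(w,0)=w^p$ and $0<p<1$,
\[
 Q_f(G,D)\le\sum_{d\in D}w_d^{\,p}\le\sum_{c\in C}w_{c\cap d(c)}^{\,p}\le\sum_{c\in C}w_c^{\,p}=Q_f(G,C).
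\]
The second inequality is strict if some cluster of $D$ contains two centers. The third is strict unless $c\subseteq d(c)$ for all $c$. So equality throughout implies $D=C$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $h:\Rn^2\to\RR$ be continuous, and suppose that $Q_h(G,C)$ does not depend on $C$ for any $G$. Then $h(w,b)=\tau(w+b)$ for a constant $\tau$.
\end{lemma}
\begin{proof}
Merging nodes $1$ and $2$ in $T(x,s,t)$ gives $h(2x,s+t)=h(0,x+s)+h(0,x+t)$. With $x=0$ this says that $h(0,\cdot)$ is additive, so $h(0,s)=\tau s$ by continuity. Now take $x=w/2$ and $s=t=b/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f$ be admissible. Then $Q_f$ is scale invariant by homogeneity and rich by Lemma~\ref{lem:rich}. The remaining properties hold for every profile.

Conversely, let $Q$ be aggregation invariant and satisfy the six axioms. Let $p>0$ be the degree given by Theorem~\ref{thm:additive}, and let $f$ be the profile constructed in Appendix~\ref{app:profile}. Fix $\alpha>0$. Since $\Delta(\alpha G,C,D)=\alpha^p\Delta(G,C,D)$, equation~\eqref{eq:f} and Lemma~\ref{lem:linear} give
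\[
 f(\alpha w,\alpha b)=\alpha^pf(w,b)+\tau(w+b)
\]
for some $\tau$. The $w$-slopes of the left side have infimum $0$, and those of the right side have infimum $\tau$. So $\tau=0$, and $f$ is homogeneous of degree $p$.

In particular $f(0,0)=0$, and $A=f(1,0)\ge0$. If $A=0$ or $p\ge1$, then for all $G$ and $C$,
\[
 Q_f(G,C)\le A\sum_{c\in C}w_c^{\,p}\le A\,v_V^{\,p}=Q_f(G,\{V\}),
\]
which contradicts richness. So $A>0$ and $p<1$, and $f/A$ is an admissible profile whose quality function is equivalent to $Q$.

For uniqueness, let $f$ and $f'$ be admissible with $Q_f$ equivalent to $Q_{f'}$. Apply the uniqueness in Theorem~\ref{thm:additive} to the normalizations of their cluster scores. It gives a $\kappa>0$ such that $Q_{f'}(G,C)-\kappa Q_f(G,C)$ does not depend on $C$. By Lemma~\ref{lem:linear}, $f'-\kappa f=\tau(w+b)$. Both $f(w,0)$ and $f'(w,0)$ are $o(w)$ as $w\to\infty$, so $\tau=0$. Evaluating at $(1,0)$ gives $\kappa=1$.
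\end{proof}

%==============================================================================
\section{Proof of Theorem~\ref{thm:rlf} (Only Powers are Resolution-Limit-Free)}\label{app:rlf}
%==============================================================================

Being resolution-limit-free is preserved under equivalence, and $\sum_cw_c^p$ has this property because $w_c$ depends only on the subgraph induced by $c$. For the converse, by Theorem~\ref{thm:main} it is enough to consider an admissible profile $f$ of degree $p$ for which $Q_f$ is resolution-limit-free. We first show that $f$ is non-negative, and then that it does not depend on the boundary weight.

\begin{lemma}\label{lem:nonneg}
We have $f(0,1)=0$. Consequently $f(0,b)=0$ for all $b$, and $f\ge0$.
\end{lemma}
\begin{proof}
We know that $f(0,1)\le f(0,0)=0$. Suppose that $f(0,1)<0$. Since $f(1,0)=1$, there is a largest $u\in(0,1)$ with $f(u,1-u)=0$, and $f(u',1-u')>0$ for $u<u'\le1$. Choose $0<\eta<\min(1-u,1/2)$ so small that
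\begin{equation}\label{eq:eta}
 f(u,2\eta)>2^{p-1}(u+2\eta)^p .
\end{equation}
This is possible because the inequality holds at $\eta=0$.

Take a large even number $N$ of nodes, each with a self loop of weight $u$. Give the edges of a perfect matching weight $\eta$, and all other pairs of distinct nodes weight $(1-u-\eta)/(N-2)$. Every node has volume $1$. Each matched pair scores $2^pf(u+\eta,1-u-\eta)>0$, so the optimal quality is at least a positive constant times $N$. Singletons score zero. There are fewer than $1/\eta$ clusters with more than $\eta N$ nodes, and each scores at most $N^p$. Hence, for large $N$, an optimal clustering has a cluster $c$ whose size $s$ satisfies $2\le s\le\eta N$.

In the subgraph induced by $c$, each node is joined to the other nodes with total weight at most $\eta+(s-1)/(N-2)\le2\eta$. So in this subgraph $\{c\}$ has quality at most $s^p(u+2\eta)^p$. By~\eqref{eq:eta}, the clustering into singletons has quality at least
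\[
 s\,f(u,2\eta)>s\,2^{p-1}(u+2\eta)^p\ge s^p(u+2\eta)^p .
\]
Thus $\{c\}$ is not optimal in the subgraph, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rlf}]
By Lemma~\ref{lem:nonneg}, the non-increasing function $f(1,\cdot)$ has a limit $L\in[0,1]$ at infinity. If $L=1$, then $f(1,b)=1$ for all $b$, and so $f(w,b)=w^p$ as required. Suppose instead that $L<1$. Choose $x>0$ so small that
\[
 \theta:=f(1,x)>L(1+2x)^p .
\]
Take a star with $N$ leaves and edges of weight $x$. Give each leaf a self loop of weight $1$, and the center none. We claim that for large $N$, every cluster with $j$ leaves scores at most $j\theta$.

A cluster without the center scores $f(j,jx)=j^p\theta\le j\theta$. A cluster with the center scores
\[
 f\bigl(j(1+2x),(N-j)x\bigr).
\]
For $j=0$ this is zero. It is always at most $j^p(1+2x)^p$, which is at most $j\theta$ once $j$ exceeds a constant that does not depend on $N$. For each of the finitely many remaining $j\ge1$, it converges as $N\to\infty$ to $Lj^p(1+2x)^p<j\theta$. This proves the claim.

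The clustering into singletons has quality $N\theta$, so it is optimal for large $N$. But in the subgraph induced by the center and one leaf, the two singletons have quality $\theta\le1$, while a single cluster has quality $(1+2x)^p>1$. This contradicts the assumption that $Q_f$ is resolution-limit-free.
\end{proof}

%==============================================================================
\section{Proof of Theorem~\ref{thm:hard} (Optimization is NP-Hard)}\label{app:hard}
%==============================================================================

By Theorem~\ref{thm:main} it is enough to treat $Q_f$, where $f$ is either an admissible profile or the profile of $Q_{M,\gamma}$ with $M>0$ and $\gamma\ge2$. In both cases $f(0,0)=0$. We begin by fixing constants that depend only on $f$.

\begin{lemma}\label{lem:constants}
There are $\lambda>0$ and an integer $W\ge10$ such that, with $m=f(W,6)-\lambda W$,
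\begin{enumerate}
\item[(i)] $f(w,6)-\lambda w<m$ for all integers $w\ge0$ other than $W$, and
\item[(ii)] $m_0:=\sup_{w\ge0}\bigl(f(w,0)-\lambda w\bigr)$ satisfies $0\le m_0<2(m-6\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $\lambda>0$, the function $f(w,6)-\lambda w$ tends to $-\infty$, so it has a maximum $m$ over the non-negative integers. Two given integers have equal values for at most one $\lambda$. So the maximizer $W$ is unique for all but countably many $\lambda$. Also $m_0\ge f(0,0)=0$. It remains to show that $m_0<2(m-6\lambda)$ and $m>f(10,0)$ for all small $\lambda$, since the latter inequality forces $W\ge10$.

Let $f$ be admissible, and put $z=(p/\lambda)^{1/(1-p)}$. Then $m_0=(1-p)z^p$, which tends to infinity as $\lambda\to0$. Taking $w=\lceil z\rceil$ gives
\[
 m\ge f(z,6)-\lambda(z+1)=z^p\bigl(f(1,6/z)-p\bigr)-\lambda=(1-o(1))\,m_0 ,
\]
and both inequalities follow.

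For adaptive scale modularity, let $K=1/\gamma-1/\gamma^2>0$. Then $f(w,0)<K$ for all $w$, while $f(w,6)\to K$ as $w\to\infty$. So $m_0\le K$, and $m\to K$ as $\lambda\to0$. Again both inequalities follow.
\end{proof}

We reduce from the following problem, which is NP-complete \citep{Gonzalez}. Given a finite set of elements and a family of three-element subsets, with each element in exactly three of the subsets, decide whether some subfamily covers every element exactly once. We list each subset twice. This does not change the answer, and now every element lies in six subsets.

Build a graph $H$ from two copies of the incidence graph of elements and subsets, with edges of weight $1$. Join the two nodes that represent the same listed subset by an edge of weight $3$. Call the nodes of $H$ \emph{hubs}, let $N$ be their number, and write $a_e$ for the weight of an edge $e$. The edges at each hub have total weight $6$. Give each hub $h$ a demand $r_h$, equal to $3$ for subsets, $1$ for elements in the first copy, and $5$ for elements in the second copy. Then
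\[
 \sum_hr_h=3N=\sum_ea_e .
\]

\begin{lemma}\label{lem:orientation}
An exact cover exists if and only if each edge of $H$ can be assigned to one of its endpoints so that every hub $h$ receives total weight $r_h$.
\end{lemma}
\begin{proof}
In such an assignment a subset hub receives either only its heavy edge, or only its three light edges. Consider the subsets whose hub in the first copy receives the heavy edge. An element in the first copy receives one edge for each such subset that contains it, so these subsets form an exact cover.

Conversely, suppose that a cover is given. Assign each heavy edge to its endpoint in the first copy if the subset is in the cover, and to its endpoint in the second copy otherwise. A subset hub that receives its heavy edge gives its light edges to the elements, and the other subset hubs keep theirs. Each element then receives weight $1$ in the first copy and $5$ in the second.
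\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Form $G$ from $H$ by replacing each edge $e$ with a new node that is joined to both endpoints of $e$ with weight $a_e$. Give each hub $h$ a self loop of weight $W-2r_h\ge0$. The graph $G$ satisfies the bounds in the theorem, and it can be built in polynomial time because $W$ is a fixed integer.

Call a clustering of $G$ \emph{balanced} if no cluster contains two hubs and every cluster with a hub has within weight $W$. In a balanced clustering, the edges at $h$ whose new nodes lie in the cluster of $h$ have total weight $r_h$. Since $\sum_hr_h=\sum_ea_e$, this assigns every edge of $H$ to an endpoint, and so an exact cover exists by Lemma~\ref{lem:orientation}. Conversely, an assignment as in that lemma gives a clustering with $N$ clusters, each with $w_c=W$ and $b_c=6$. Its quality is $Nf(W,6)$.

We now show that every clustering $C$ that is not balanced has lower quality than this. For $c\in C$, let $k_c$ be the number of hubs in $c$, and let $y_c$ be the total weight of the edges of $H$ with both endpoints in $c$. Then $y_c\le3k_c$, and $y_c=0$ if $k_c\le1$. The two edges that replace $e$ contribute at most $4a_e$ to $\sum_cw_c$, and at most $2a_e$ if the endpoints of $e$ lie in different clusters. Therefore
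\begin{equation}\label{eq:budget}
 \sum_{c\in C}(w_c-2y_c)\le\sum_h(W-2r_h)+2\sum_ea_e=NW .
\end{equation}
We claim that each cluster satisfies
\begin{equation}\label{eq:cluster}
 f(w_c,b_c)-\lambda(w_c-2y_c)\le k_c\,m .
\end{equation}
If $k_c=0$, then $w_c=0$ and the left side is $f(0,b_c)\le0$. If $k_c=1$, then $b_c\ge6$, because the edges of $H$ at the hub correspond to edge-disjoint paths that leave $c$. So~\eqref{eq:cluster} follows from Lemma~\ref{lem:constants}(i), and it is strict unless $w_c=W$. If $k_c\ge2$, then by Lemma~\ref{lem:constants}(ii) the left side is at most
\[
 m_0+6\lambda k_c<k_c(m-6\lambda)+6\lambda k_c=k_c\,m .
\]
Since $C$ is not balanced,~\eqref{eq:cluster} is strict for some cluster. Summing it over all clusters and using~\eqref{eq:budget} gives
\[
 Q_f(G,C)<Nm+\lambda NW=Nf(W,6).
\]

So if an exact cover exists then every optimal clustering is balanced, and otherwise no clustering is balanced. Whether a clustering is balanced can be checked in polynomial time without evaluating $f$. Hence a single optimal clustering of $G$ decides the exact cover instance.
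\end{proof}

\begin{thebibliography}{99}

\bibitem[Ackerman and Ben-David(2008)]{AckermanBenDavid}
M.~Ackerman and S.~Ben-David. Measures of clustering quality: A working set of axioms for clustering. In \emph{Advances in Neural Information Processing Systems 21}, 2008.

\bibitem[Asahiro et~al.(2011)]{Asahiro}
Y.~Asahiro, J.~Jansson, E.~Miyano, H.~Ono, and K.~Zenmyo. Approximation algorithms for the graph orientation minimizing the maximum weighted outdegree. \emph{Journal of Combinatorial Optimization}, 22:78--96, 2011.

\bibitem[Blondel et~al.(2008)]{Blondel}
V.~D. Blondel, J.-L. Guillaume, R.~Lambiotte, and E.~Lefebvre. Fast unfolding of communities in large networks. \emph{Journal of Statistical Mechanics}, P10008, 2008.

\bibitem[Brandes et~al.(2008)]{Brandes}
U.~Brandes, D.~Delling, M.~Gaertler, R.~G\"orke, M.~Hoefer, Z.~Nikoloski, and D.~Wagner. On modularity clustering. \emph{IEEE Transactions on Knowledge and Data Engineering}, 20:172--188, 2008.

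\bibitem[Browet et~al.(2016)]{Browet}
A.~Browet, J.~M. Hendrickx, and A.~Sarlette. Incompatibility boundaries for properties of community partitions. arXiv:1603.00621, 2016.

\bibitem[Creusefond et~al.(2014)]{Creusefond}
J.~Creusefond, T.~Largillier, and S.~Peyronnet. Finding compact communities in large graphs. arXiv:1410.2105, 2014.

\bibitem[Debreu(1960)]{Debreu}
G.~Debreu. Topological methods in cardinal utility theory. In \emph{Mathematical Methods in the Social Sciences}. Stanford University Press, 1960.

\bibitem[Edmonds(1967)]{Edmonds}
J.~Edmonds. Optimum branchings. \emph{Journal of Research of the National Bureau of Standards}, 71B:233--240, 1967.

\bibitem[Fortunato and Barth\'elemy(2007)]{FortunatoBarthelemy}
S.~Fortunato and M.~Barth\'elemy. Resolution limit in community detection. \emph{Proceedings of the National Academy of Sciences}, 104:36--41, 2007.

\bibitem[Fuchs(1963)]{Fuchs}
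L.~Fuchs. \emph{Partially Ordered Algebraic Systems}. Pergamon Press, 1963.

\bibitem[Gonzalez(1985)]{Gonzalez}
T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science}, 38:293--306, 1985.

\bibitem[Jessen et~al.(1968)]{Jessen}
B.~Jessen, J.~Karpf, and A.~Thorup. Some functional equations in groups and rings. \emph{Mathematica Scandinavica}, 22:257--265, 1968.

\bibitem[Kleinberg(2002)]{Kleinberg}
J.~Kleinberg. An impossibility theorem for clustering. In \emph{Advances in Neural Information Processing Systems 15}, 2002.

\bibitem[Krantz et~al.(1971)]{Krantz}
D.~H. Krantz, R.~D. Luce, P.~Suppes, and A.~Tversky. \emph{Foundations of Measurement, Volume I}. Academic Press, 1971.

\bibitem[van Laarhoven and Marchiori(2014a)]{LM}
T.~van Laarhoven and E.~Marchiori. Axioms for graph clustering quality functions. \emph{Journal of Machine Learning Research}, 15:193--215, 2014. arXiv:1308.3383.

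\bibitem[van Laarhoven and Marchiori(2014b)]{LMnmf}
T.~van Laarhoven and E.~Marchiori. Resolution-limit-free and local non-negative matrix factorization quality functions for graph clustering. arXiv:1407.5924, 2014.

\bibitem[Lancichinetti et~al.(2009)]{LFK}
A.~Lancichinetti, S.~Fortunato, and J.~Kert\'esz. Detecting the overlapping and hierarchical community structure in complex networks. \emph{New Journal of Physics}, 11:033015, 2009.

\bibitem[Newman and Girvan(2004)]{NewmanGirvan}
M.~E.~J. Newman and M.~Girvan. Finding and evaluating community structure in networks. \emph{Physical Review E}, 69:026113, 2004.

\bibitem[Pivato(2013)]{Pivato}
M.~Pivato. Variable-population voting rules. \emph{Journal of Mathematical Economics}, 49:210--221, 2013.

\bibitem[Puzicha et~al.(2000)]{Puzicha}
J.~Puzicha, T.~Hofmann, and J.~M. Buhmann. A theory of proximity based clustering: Structure detection by optimization. \emph{Pattern Recognition}, 33:617--634, 2000.

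\bibitem[Sarfraz et~al.(2019)]{Sarfraz}
M.~S. Sarfraz, V.~Sharma, and R.~Stiefelhagen. Efficient parameter-free clustering using first neighbor relations. In \emph{IEEE Conference on Computer Vision and Pattern Recognition}, 2019.

\bibitem[Shi and Malik(2000)]{ShiMalik}
J.~Shi and J.~Malik. Normalized cuts and image segmentation. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 22:888--905, 2000.

\bibitem[Traag et~al.(2011)]{Traag}
V.~A. Traag, P.~Van Dooren, and Y.~Nesterov. Narrow scope for resolution-limit-free community detection. \emph{Physical Review E}, 84:016114, 2011.

\bibitem[Willson and Warnow(2024)]{WillsonWarnow}
J.~Willson and T.~Warnow. Axioms for clustering simple unweighted graphs: No impossibility result. arXiv:2309.09386, 2024.

\bibitem[Young(1975)]{Young}
H.~P. Young. Social choice scoring functions. \emph{SIAM Journal on Applied Mathematics}, 28:824--838, 1975.

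\bibitem[Zhao and Karypis(2004)]{ZhaoKarypis}
Y.~Zhao and G.~Karypis. Empirical and theoretical comparisons of selected criterion functions for document clustering. \emph{Machine Learning}, 55:311--331, 2004.

\end{thebibliography}

\end{document}
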